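\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\DQR}{\texttt{DQR}}

\title{The Replay Complexity of Retaining Every Task\\ in Convex Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continual learner protects old tasks by revisiting them, and each visit costs computation. We ask how many visits are needed so that \emph{every} task, at \emph{every} age, has average forgetting at most $\varepsilon$ since its arrival. For arbitrary streams of convex tasks we determine the dimension-free answer up to a logarithmic factor. Let $\delta$ be the smallest loss that one model can attain on all tasks at once. For Lipschitz losses, the optimal number of gradient queries per task is $\widetilde\Theta((\delta+\varepsilon)^{1/3}/\varepsilon)$, however long the stream is. For smooth losses with a common zero it is $\widetilde\Theta(\varepsilon^{-1/2})$. One rule attains both rates without knowing $\delta$ or the horizon: replay each task at random, at a rate proportional to its virtual queue plus the model's drift since its last visit, divided by its age. For compatible Lipschitz tasks the rate is $\varepsilon^{-2/3}$, so up to logarithms the whole continual run costs as much as a single optimal offline fit of the worst-task loss. For conflicting tasks and for smooth tasks it provably costs more. We also show that, for compatible tasks, the cost rises polynomially if the learner is deterministic, if its replay budget is fixed in advance, or if forgetting must be small in every round.
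\end{abstract}

\section{Introduction}

Continual learning (CL) requires a model to fit each new task (\emph{plasticity}) and to stay accurate on earlier ones (\emph{stability}). Replay of stored data is a standard way to obtain both, and its computational cost is often a tighter restriction than storage \cite{prabhu}. Methods that protect each past task separately, such as GEM \cite{gem}, do work that grows with the number of tasks. Methods that sample a fixed-size batch, such as A-GEM \cite{agem}, avoid this growth but constrain only an average over tasks. An average can be small while one task is lost completely.

Shah, Arya, Bharath and Prasad \cite{cold} recently proposed a control-theoretic view. Each past task is a long-term constraint with its own virtual queue, and forgetting is measured as it accumulates along the trajectory. As written, their queue update evaluates every past loss in every round, which takes order $T^2$ evaluations over $T$ tasks. Their theorems bound the queue length averaged over tasks and rounds. This leaves a basic question: \emph{how much replay is needed to control the accumulated forgetting of every individual task?}

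\medskip\noindent\textbf{Contributions:} We answer this question for convex losses, with no assumption on the order, similarity or variation of the tasks. Let $p=1$ for Lipschitz losses and $p=2$ for smooth ones (Assumption~\ref{as:main} gives the exact classes), and put $\kappa=(\delta+\varepsilon)/\varepsilon^3$.
\begin{itemize}
\item \textbf{Every task retained at constant cost:} Drift-plus-Queue Replay (\DQR) keeps the lifetime forgetting of all tasks below $\varepsilon$ over an infinite horizon. In the long run it uses $\widetilde O(\kappa^{1/(p+2)})$ queries per task (Theorems~\ref{th:forget} and~\ref{th:cost}). This rate has no dependence on $T$, not even a logarithmic one.
\item \textbf{A matching lower bound:} Every randomized learner needs $\Omega(\kappa^{1/(p+2)})$ queries per task, even with unlimited memory and computation (Theorem~\ref{th:lower}).
\item \textbf{What makes the rate possible:} Time averaging, randomization and an adaptive budget are each necessary (Theorem~\ref{th:sep}). For Lipschitz losses, the time-averaged criterion costs the cube root of the every-round criterion.
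\end{itemize}

\begin{table}[h]
\centering
\caption{Queries per task for long streams, up to logarithms. The first row lists known upper bounds. The other entries are proved here and are tight unless marked $\ge$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
& Lipschitz, $\delta\le\varepsilon$ & Lipschitz, $\delta\ge\varepsilon$ & Smooth, $\delta=0$\\
\midrule
One offline worst-task fit \cite{ball,asi,game} & $\varepsilon^{-2/3}$ & $\varepsilon^{-2/3}$ & $\varepsilon^{-1/3}$\\
\midrule
\textbf{Continual, lifetime forgetting} & $\varepsilon^{-2/3}$ & $\delta^{1/3}/\varepsilon$ & $\varepsilon^{-1/2}$\\
\quad with a budget fixed in advance & $\ge\varepsilon^{-1}$ & $\ge\varepsilon^{-1}$ & $\ge\varepsilon^{-1}$\\
\quad with a deterministic learner & $\varepsilon^{-2}$ & $\ge\varepsilon^{-2}$ & $\varepsilon^{-1}$\\
Continual, forgetting in every round & $\varepsilon^{-2}$ & $\delta/\varepsilon^{3}$ & $\varepsilon^{-1}$\\
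\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Novelty:} In drift-plus-penalty (DPP) methods, a queue sets the weight of a constraint whose value is observed in each round. Here the queue helps decide whether the constraint is observed at all. To our knowledge, the best previous way to protect every task at a cost per task independent of $T$ is the perceptron-style argument \cite{novikoff} of rechecking everything after each update. For compatible Lipschitz tasks it costs $\varepsilon^{-2}$ per task, against our $\varepsilon^{-2/3}$. The exponent $2/3$ was known for the offline problem, where it was obtained by ball-oracle acceleration. \DQR{} reaches it online and uses no momentum.

\medskip\noindent\textbf{Technical challenges:} First, a task can be forgotten and relearned between two visits, so the learner must control violations that it never sees. We handle this with a supermartingale that compares the true accumulated violation with the logarithm of the observed queue. Second, a union bound fails for infinitely many tasks. We replace it by one Lyapunov function, using the fact that only boundedly many tasks ever have a nonempty queue. Third, the model may change far more often than we can afford to visit a task. We charge visits to the \emph{squared} displacement between them, which telescopes along every subsequence of iterates.

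\section{Related Works}

\noindent\textbf{Replay Scheduling:} Several methods adapt replay to the state of training. They prioritize interfered examples \cite{mir}, use spaced repetition \cite{srt}, or allocate replay in response to observed forgetting \cite{rod}. The closest in spirit is FOREVER \cite{forever}, which spaces rehearsals along a clock driven by parameter movement. The ideas of drift-triggered and increasingly spaced replay thus come from empirical work. We supply a specific rule and prove it nearly minimax optimal.

\medskip\noindent\textbf{Theory of CL:} Memory lower bounds \cite{knoblauch,chen} show that retaining every task can require storage that grows with the stream. We grant this storage and count accesses to it. Bounds without replay are known for cyclic or random task orders \cite{evron,sk}. Continual finite-sum minimization \cite{cfs} also counts gradient queries, but it concerns the average of strongly convex losses and does not protect individual tasks.

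\medskip\noindent\textbf{Queues and Constrained Optimization:} We take the trajectory view of forgetting from \cite{cold}, which builds on \cite{neely}. Exponential Lyapunov functions appear in constrained online learning \cite{sinha}, and raising the sampling weight of violated constraints goes back to Clarkson \cite{clarkson}. Our model update is a minimum-norm cutting-plane step of the kind used in level methods \cite{level} and online maximum-margin algorithms \cite{romma}. We claim no novelty for that step.

\medskip\noindent\textbf{Minimizing the Maximal Loss:} For $T$ Lipschitz convex functions given in advance, the optimal query complexity is $\widetilde\Theta(T\varepsilon^{-2/3}+\varepsilon^{-2})$ \cite{ball,asi}. For smooth functions, $\widetilde O(T\varepsilon^{-1/3}+\varepsilon^{-2})$ queries suffice \cite{game}. These methods return one model for one fixed collection. Our randomized lower bounds borrow from \cite{ball} the device of hiding informative functions at random indices. Their use of arrival times and rising tolerances is what yields exponents above the offline ones. The deterministic bound uses a resisting oracle \cite{ny}.

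Section~\ref{s:prob} states the problem and Section~\ref{s:alg} the algorithm. Sections~\ref{s:upper} and~\ref{s:lower} give the upper and lower bounds. All proofs are in the appendix.

\section{Continual Learning: Problem Formulation}\label{s:prob}

Models lie in the Euclidean unit ball $\W\subset\mathbb R^d$. Task $k$ arrives in round $k$ and has loss $\Phi_k$, for instance its excess loss on the stored samples. Fix $p\in[1,2]$ and write $z_+=\max\{z,0\}$.

\begin{assum}\label{as:main}
Each $\Phi_k:\mathbb R^d\to[0,\infty)$ is convex, $\Phi_k(\mathbf 0)\le1$, and $r_k:=\Phi_k^{1/p}$ is $1$-Lipschitz.
\end{assum}

Up to rescaling, $p=1$ is the class of nonnegative convex Lipschitz losses. The case $p=2$ covers nonnegative convex smooth losses, since a nonnegative $2$-smooth function satisfies $\|\nabla\Phi\|^2\le4\Phi$. The conflict among the first $t$ tasks is
\[
\delta_t:=\min_{\w\in\W}\max_{k\le t}\Phi_k(\w)\in[0,1],\qquad \rho_t:=\delta_t^{1/p}.
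\]
For excess losses, $\delta_t$ is the smallest tolerance at which the constraints of the ideal CL problem in \cite{cold} are feasible for these tasks.

\medskip\noindent\textbf{Problem Setting:} In round $t$ the learner makes finitely many queries $(k,\w)$ with $k\le t$ and $\w\in\W$. Each returns $\Phi_k(\w)$ and the subgradient of least norm. The learner then deploys a model $\w_t\in\W$. It may randomize and may remember all answers. Let $N_T$ be the number of queries in the first $T$ rounds, including those to the current task.

\begin{definition}
For $k\le t$, the \emph{forgetting} and the \emph{lifetime forgetting} of task $k$ in round $t$ are
\[
f_k(t):=\big(r_k(\w_t)-\rho_t\big)_+^p,\qquad
F_k(t):=\frac1{t-k+1}\sum_{\tau=k}^t f_k(\tau).
\]
A learner is \emph{$\varepsilon$-retentive} on a class of streams of length $T$ if, on each of them, with probability at least $2/3$ we have $F_k(t)\le\varepsilon$ for all $k\le t\le T$. It is \emph{pointwise} $\varepsilon$-retentive if the same holds with $f_k(t)$ in place of $F_k(t)$.
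\end{definition}

For $p=1$ we have $f_k(t)=(\Phi_k(\w_t)-\delta_t)_+$. When $\delta_t=0$ we have $f_k(t)=\Phi_k(\w_t)$. In general, by Minkowski's inequality, $F_k(t)\le\varepsilon$ bounds the lifetime average of $\Phi_k$ by $(\rho_t+\varepsilon^{1/p})^p$.

The criterion covers both objectives of CL. The case $t=k$ is plasticity: each task must be learned in the round in which it arrives. The cases $t>k$ are stability. Because $f_k\ge0$, slack in one round cannot cancel a violation in another.

\section{Proposed Algorithm}\label{s:alg}

Given $\varepsilon\in(0,1]$ and a failure probability $\eta\in(0,1)$, set
\begin{equation}\label{eq:par}
\theta=\frac{\varepsilon}{20},\qquad \beta=\theta^{1/p},\qquad \bar M=\frac{44}{\theta^{3}},\qquad
\ell=\ln\Big(1+\frac{\bar M}{\eta}\Big),\qquad V=\frac{\varepsilon}{48\ell}.
\end{equation}
\DQR{} maintains a level $b$, which is its estimate of $\rho_t$, and a convex set $K\subseteq\W$ of candidate models. Its working model $\x$ is the point of least norm in $K$. Movement is recorded by the scalar
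\[
h:=5b/\beta+\|\x\|^2 .
\]
Task $k$ keeps a queue $Q_k$ of observed violations and the value $h_k$ that $h$ had at its last visit. Its \emph{drift} is $\Delta_k:=h-h_k$. Its current \emph{violation}, which the learner sees only by querying, is
\[
g_k:=\big(r_k(\x)-b\big)_+^p .
\]
We identify round $t$ with the time interval $[t-1,t)$, during which task $k\le t$ has age $a_k=t-k+1$. The task is replayed whenever a Poisson clock rings, and the rate of this clock is
\begin{equation}\label{eq:rate}
\boxed{\;\lambda_k=\frac{Q_k+\Delta_k^{p/2}}{V\,a_k}\;}
\end{equation}
Within a round the rates change only at queries, so the process can be simulated with exponential waiting times.

\begin{algorithm}[h]
\caption{Drift-plus-Queue Replay (\DQR)}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $b=0$, $K=\W$, $\x=\mathbf 0$.
\For{$t=1,2,\dots$}
\State At time $t-1$, set $Q_t=0$ and call \Call{Replay}{$t$}.
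\State Until time $t$, call \Call{Replay}{$k$} whenever the clock \eqref{eq:rate} of a task $k\le t$ rings.
\State Deploy $\w_t=\int_{t-1}^{t}\x(s)\,ds$.
\EndFor
\Procedure{Replay}{$k$}
\State Query $(k,\x)$ to get $\Phi_k(\x)$ and a subgradient $\bxi$. Set $h_k\gets h$.
\If{$g_k>\theta$}\Comment{a \emph{repair}}
\State $Q_k\gets Q_k+g_k$ and $K\gets K\cap\{\w:\Phi_k(\x)+\ip{\bxi}{\w-\x}\le b^p\}$.
\State If $K=\emptyset$, set $b\gets b+\beta$ and $K\gets\W$.
\State $\x\gets\arg\min_{\w\in K}\|\w\|$.
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

The next two lemmas hold for any order of calls to \textsc{Replay}. Define
\[
H(\delta)=6+5\delta^{1/p}/\beta,\qquad M(\delta)=4H(\delta)/\beta^2 .
\]
Since $\theta\le\beta\le1$, we have $M(\delta)\le\bar M$ for all $\delta\le1$.

\begin{lemma}\label{lem:geo}
(a) If $(\x',h')$ is an earlier state and $(\x,h)$ a later one, then $\|\x-\x'\|^2\le h-h'$.

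(b) Throughout round $t$, we have $b\le\rho_t+\beta$ and $h\le H(\delta_t)$.

(c) By the end of round $t$ there have been at most $M(\delta_t)$ repairs, and $\sum_kQ_k\le\theta M(\delta_t)$.
\end{lemma}

\begin{lemma}\label{lem:dom}
At any time after the first query to task $k$, if $g_k\ge4\theta$ then $\theta+Q_k+g_k\le6\,(Q_k+\Delta_k^{p/2})$.
\end{lemma}

Lemma~\ref{lem:dom} explains the rule \eqref{eq:rate}. The numerator is known to the learner, and up to a constant it dominates any significant unseen violation.

\section{Performance Analysis of the \DQR{} Algorithm}\label{s:upper}

Both theorems below hold in every dimension, even if each task is chosen after seeing the earlier rounds. The letters $c,C$ denote positive absolute constants.

\begin{theorem}\label{th:forget}
Under Assumption~\ref{as:main}, with probability at least $1-\eta$, \DQR{} satisfies
\begin{equation}\label{eq:harm}
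\sum_{t\ge k}\frac{\big(f_k(t)-\varepsilon/2\big)_+}{t-k+1}\le\frac\varepsilon2\qquad\text{for all }k\ge1 .
\end{equation}
On this event, $F_k(t)\le\varepsilon$ for all $1\le k\le t<\infty$.
\end{theorem}

\begin{theorem}\label{th:cost}
Under Assumption~\ref{as:main}, suppose $\delta_T\le\delta\le1$ almost surely, and let $\kappa=(\delta+\varepsilon)/\varepsilon^3$. Then \DQR{} satisfies
\[
\E N_T\le C\,T\,(\kappa\ell^2)^{1/(p+2)}+C\,\kappa^{1/p}\,\ell\,(1+\ln T).
\]
\end{theorem}

The first term is the cost of monitoring drift. The second is the cost of revisiting tasks with nonempty queues, and it vanishes per task as $T$ grows. For $p=1$ and $\delta\le\varepsilon$ the total is $\widetilde O(T\varepsilon^{-2/3}+\varepsilon^{-2})$, which matches both terms of the offline complexity.

\medskip\noindent\textbf{Note:} Theorem~\ref{th:forget} also controls the queues of \cite{cold}, although \DQR{} never computes them. Take $p=1$, let $\Phi_k$ be the excess buffer loss, and let their tolerance be at least $\sup_t\delta_t+\varepsilon/2$. For either of their reference models, the increment of the $k$th queue is then at most $f_k(t)-\varepsilon/2$. By \eqref{eq:harm} and Kronecker's lemma, every one of these queues is $o(t)$.

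\section{Lower Bounds for Replay}\label{s:lower}

In this section $0<\varepsilon\le2^{-15}$, $\delta\in[0,1]$, $\kappa=(\delta+\varepsilon)/\varepsilon^3$ and $d\ge CT^4$. Let $\mathcal S(\delta)$ be the class of streams of length $T$ that satisfy Assumption~\ref{as:main} and have $\delta_T\le\delta$. The learner may know $T$ and $\delta$. Its \emph{cost} is the supremum of $\E N_T$ over the class.

\begin{theorem}\label{th:lower}
If $T\ge C\kappa^{1/(p+2)}$, every $\varepsilon$-retentive learner on $\mathcal S(\delta)$ has cost at least $c\,T\kappa^{1/(p+2)}$. For $p=2$ and $\delta=0$, this remains true on the subclass of $2$-smooth losses.
\end{theorem}

Taking $\eta=1/3$ in Theorems~\ref{th:forget} and~\ref{th:cost} now gives the main result.

\begin{corollary}
Let $N_T^*$ be the least cost of an $\varepsilon$-retentive learner on $\mathcal S(\delta)$, in the worst case over $d$. Then
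\[
c\left(\frac{\delta+\varepsilon}{\varepsilon^3}\right)^{\frac1{p+2}}
\le\liminf_{T\to\infty}\frac{N_T^*}{T}\le\limsup_{T\to\infty}\frac{N_T^*}{T}\le
C\left(\frac{\delta+\varepsilon}{\varepsilon^3}\,\ln^2\frac1\varepsilon\right)^{\frac1{p+2}} .
\]
\end{corollary}

\begin{theorem}\label{th:sep}
(a) If $T\ge C\kappa^{1/p}$, the least cost of a pointwise $\varepsilon$-retentive learner on $\mathcal S(\delta)$ is $\Theta(T\kappa^{1/p})$.

(b) If $T\ge C\varepsilon^{-2/p}$, the least cost of a deterministic $\varepsilon$-retentive learner on $\mathcal S(0)$ is $\Theta(T\varepsilon^{-2/p})$.

(c) Let $T\ge C/\varepsilon$. Suppose an $\varepsilon$-retentive learner on $\mathcal S(0)$ makes at most $B_t$ queries in round $t$, where the $B_t$ are fixed in advance. Then $\sum_{t\le T}B_t\ge cT/\varepsilon$.
\end{theorem}

Part (c) applies to every method with a prescribed number of gradient queries per round, however it chooses the tasks to query. For compatible tasks, optimal replay must therefore adapt its volume to the stream.

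\medskip\noindent\textbf{Complexity and Limitations:} Besides the task data, \DQR{} stores two scalars per task and $O(\varepsilon^{-2/p})$ halfspaces. It solves one quadratic program per repair, hence $O(\kappa^{1/p})$ in its entire lifetime. Our bounds count queries, and they do not cover this arithmetic or generalization beyond the stored data. Plasticity is measured against $\delta_t$. For $p=1$, the gap to the constrained per-round optimum of \cite{cold} is thus bounded only by $\delta_t+\varepsilon$. For $p=2$, the dependence on $\delta>0$ is proved tight for the class in Assumption~\ref{as:main}, but not for its smooth subclass.

\section{Conclusions and Future Work}

Retaining every task in a convex stream takes a number of replays per task that depends only on the accuracy and on the conflict among tasks. We determined this number up to a factor $\ln^{2/(p+2)}(1/\varepsilon)$ and attained it with the rule \eqref{eq:rate}. It remains open whether that factor is necessary, what the rate is in fixed dimension, and which nonconvex models admit a movement bound like Lemma~\ref{lem:geo}(a). We have not evaluated the rule experimentally.

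\appendix
\section{Theoretical Appendix}

\subsection{Proof of Lemma~\ref{lem:geo}}

(a) Suppose the two states have the same level. Then $\x$ lies in the earlier set $K'$, whose point of least norm is $\x'$. Hence $\ip{\x'}{\x-\x'}\ge0$, which gives $\|\x-\x'\|^2\le\|\x\|^2-\|\x'\|^2=h-h'$. If the levels differ, then $h-h'\ge5-1\ge\|\x-\x'\|^2$.

(b) By convexity, a halfspace added for task $k$ at level $b$ contains $\{\w:\Phi_k(\w)\le b^p\}$. So $K$ can become empty by round $t$ only if $b<\rho_t$. Thus $b\le\rho_t+\beta$, and $h\le5(\rho_t+\beta)/\beta+1=H(\delta_t)$.

(c) Consider a repair with $r=r_k(\x)$ and $g=(r-b)^p>\theta$. We claim that it raises $h$ by at least $g^{2/p}/4$. If the level rises, then $h$ rises by at least $4$, which suffices because $r\le2$ on $\W$.

Otherwise the new model $\x^+$ satisfies $\ip{\bxi}{\x-\x^+}\ge r^p-b^p\ge r^{p-1}(r-b)$, so $\bxi\ne\mathbf 0$. For $s>0$,
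\[
r^p+s\|\bxi\|\le\Phi_k\big(\x+s\bxi/\|\bxi\|\big)\le(r+s)^p,
\]
and letting $s\to0$ gives $\|\bxi\|\le pr^{p-1}$. Therefore $\|\x^+-\x\|\ge(r-b)/p\ge g^{1/p}/2$, and the claim follows from (a).

Summing over repairs gives $\sum g^{2/p}\le4H(\delta_t)$. Each term exceeds $\beta^2$, which bounds the number of repairs. Since $p\le2$ and $g>\theta$, we also have $g\le(\theta/\beta^2)\,g^{2/p}$, which bounds $\sum_kQ_k$. \qed

\subsection{Proof of Lemma~\ref{lem:dom}}

Suppose the last query to task $k$ was made at $\x'$, at level $b'\le b$, and found violation $g'$. Either $g'\le\theta$ or $g'$ was added to the queue, so $g'\le\theta+Q_k$. By Lemma~\ref{lem:geo}(a), $\|\x-\x'\|\le\Delta_k^{1/2}$. With $U=Q_k+\Delta_k^{p/2}$,
\[
g_k\le\big((g')^{1/p}+\Delta_k^{1/2}\big)^p\le2g'+2\Delta_k^{p/2}\le2\theta+2U .
\]
If $g_k\ge4\theta$, it follows that $\theta\le U$ and $g_k\le4U$. Also $Q_k\le U$. Adding these proves the lemma. \qed

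\medskip
By Lemma~\ref{lem:geo} the rates \eqref{eq:rate} are bounded, so each round has finitely many rings almost surely. We use the standard compensation formula for counting processes. If $X$ is predictable and bounded on bounded intervals, then
\begin{equation}\label{eq:comp}
\sum_{\text{rings }s'\le s\text{ of clock }k}X(s')-\int_0^sX(s')\lambda_k(s')\,ds'\quad\text{is a martingale.}
\end{equation}

\section{Proof of Theorem~\ref{th:forget}}

For $s\ge k-1$ define
\[
S_k(s)=\int_{k-1}^s\frac{g_k\,\mathbf 1\{g_k\ge4\theta\}}{6Va_k}\,ds',\qquad
Z_k(s)=\frac{\theta\,e^{S_k(s)}}{\theta+Q_k(s)},
\]
and let $Z_k=1$ before task $k$ arrives.

\emph{Step 1: each $Z_k$ is a supermartingale.} It is bounded on bounded intervals. The arrival query can only decrease it, and queries to other tasks cause no jump. A ring of clock $k$ with $g_k>\theta$ decreases it by $Z_kg_k/(\theta+Q_k+g_k)$. By \eqref{eq:comp}, its compensated rate of change is
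\[
\frac{Z_k\,g_k}{Va_k}\left[\frac{\mathbf 1\{g_k\ge4\theta\}}{6}-\frac{Q_k+\Delta_k^{p/2}}{\theta+Q_k+g_k}\,\mathbf 1\{g_k>\theta\}\right].
\]
This is nonpositive by Lemma~\ref{lem:dom}.

\emph{Step 2: one Lyapunov function for all tasks.} Let
\[
Y(s)=\bar M+\sum_{k\ge1}\big(Z_k(s)-1\big).
\]
On a bounded interval only finitely many tasks contribute, so $Y$ is a supermartingale started at $\bar M$. A task with an empty queue has $Z_k\ge1$. By Lemma~\ref{lem:geo}(c), at most $\bar M$ tasks ever have a nonempty queue, and each contributes at least $-1$. Hence $Y\ge0$, and $Y\ge Z_k-1$ for every $k$.

By Ville's maximal inequality, $\sup_sY(s)\le\bar M/\eta$ with probability at least $1-\eta$. On this event, using $Q_k\le\theta\bar M$,
\[
e^{S_k(s)}\le(1+\bar M/\eta)(1+\bar M)\le e^{2\ell}\qquad\text{for all $k$ and $s$.}
\]

\emph{Step 3: the deployed models.} In round $t\ge k$ we have $b\le\rho_t+\beta$, so
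\[
\big(r_k(\x)-\rho_t\big)_+^p\le\big(g_k^{1/p}+\beta\big)^p\le2g_k+2\theta\le10\theta+2g_k\mathbf 1\{g_k\ge4\theta\}.
\]
The map $u\mapsto(u^{1/p}-\rho_t)_+^p$ is convex and nondecreasing on $[0,\infty)$. Indeed, it vanishes up to $\delta_t$ and has the nonnegative, nondecreasing derivative $(1-\rho_tu^{-1/p})^{p-1}$ afterwards. The left side above is therefore convex in $\x$. Since $10\theta=\varepsilon/2$, Jensen's inequality gives
\[
\big(f_k(t)-\varepsilon/2\big)_+\le2\int_{t-1}^tg_k\mathbf 1\{g_k\ge4\theta\}\,ds .
\]
Divide by $t-k+1$ and sum over $t$. The result is at most $12V\sup_sS_k(s)\le24V\ell=\varepsilon/2$, which is \eqref{eq:harm}. Finally,
\[
F_k(t)\le\frac\varepsilon2+\sum_{\tau=k}^t\frac{(f_k(\tau)-\varepsilon/2)_+}{\tau-k+1}\le\varepsilon . \tag*{\qed}
\]

\section{Proof of Theorem~\ref{th:cost}}

Write $H=H(\delta)$ and $M=M(\delta)$. Sums over $k$ run up to $T$, and integrals for task $k$ are over $[k-1,T)$. By \eqref{eq:comp},
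\begin{equation}\label{eq:count}
\E N_T=T+\E\sum_k\int\frac{Q_k}{Va_k}\,ds+\E\sum_k\int\frac{\Delta_k^{p/2}}{Va_k}\,ds .
\end{equation}
Queues never decrease, so by Lemma~\ref{lem:geo}(c) the middle term is at most $(\theta M/V)(1+\ln T)\le3M\ell(1+\ln T)$.

For the last term we first show that, on every sample path,
\begin{equation}\label{eq:energy}
\sum_k\ \sum_{\text{rings }s<T\text{ of clock }k}\frac{\Delta_k(s-)}{\sqrt{a_k(s)}}\le2H\sqrt T .
\end{equation}
The quantity $\Delta_k(s-)$ is the sum of the increments of $h$ since $h_k$ was last set. An increment made in round $t$ is counted at most once for each $k\le t$, at a time when $a_k\ge t-k+1$. It is never counted for $k>t$. Its total weight is thus at most $\sum_{a\le t}a^{-1/2}\le2\sqrt T$. The increments are nonnegative and sum to at most $H$, which proves \eqref{eq:energy}.

Take expectations in \eqref{eq:energy}, apply \eqref{eq:comp}, and use $\lambda_k\ge\Delta_k^{p/2}/(Va_k)$:
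\begin{equation}\label{eq:moment}
\E\sum_k\int\frac{\Delta_k^{1+p/2}}{Va_k^{3/2}}\,ds\le2H\sqrt T .
\end{equation}
For every $u>0$ we have $\Delta^{p/2}\le u^{p/2}+\Delta^{1+p/2}/u$. Apply this with $u=\zeta\sqrt{a_k/T}$, where $\zeta>0$ is chosen below. Using \eqref{eq:moment} and $\sum_{a\le T}a^{p/4-1}\le4T^{p/4}$, the last term of \eqref{eq:count} is at most
\[
\frac{\zeta^{p/2}}{V}\,T\sum_{a\le T}\frac{(a/T)^{p/4}}{a}+\frac{\sqrt T}{\zeta}\cdot2H\sqrt T
\le\frac{4T\zeta^{p/2}}V+\frac{2TH}\zeta .
\]
With $\zeta=(HV)^{2/(p+2)}$ we conclude that
\[
\E N_T\le T+6T\big(H^p/V^2\big)^{1/(p+2)}+3M\ell(1+\ln T).
\]
By \eqref{eq:par}, $H^p\le C(1+\delta/\varepsilon)$. Hence $H^p/V^2\le C\kappa\ell^2$ and $M\le C\kappa^{1/p}$. The term $T$ is absorbed because $\kappa\ell^2\ge1$. \qed

\section{Proof of Theorem~\ref{th:lower}}

The hard stream hides a few special tasks among identical decoys in its first half. In the second half, each window of new tasks pushes the model in a fresh direction. The push harms one hidden task, and the remedy can be learned only by finding that task. Raising $\delta_t$ from time to time releases the earlier pushes, so the radius of $\W$ can be used again.

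Let $n=\lfloor T/2\rfloor\ge T/3$ and $\gamma=16\varepsilon^{1/p}$. Let $L,J\ge1$ be integers such that
\begin{equation}\label{eq:cond}
m:=LJ\le n/2,\qquad (L-1)\gamma\le\min\{\delta^{1/p},1/4\}.
\end{equation}
Put $\sigma=1/(6\sqrt J)$. Let $I_1,\dots,I_m$ be disjoint nonempty intervals of rounds in $\{n+1,\dots,T\}$, listed in increasing order.

\begin{lemma}\label{lem:hide}
Consider an $\varepsilon$-retentive learner on $\mathcal S(\delta)$ with cost at most $T^2$. Suppose that either
\begin{itemize}
\item[(i)] $|I_i|(\sigma/8)^p>\varepsilon T$ for all $i$, or
\item[(ii)] the learner is pointwise $\varepsilon$-retentive and $(\sigma/8)^p>\varepsilon$.
\end{itemize}
Then there is a distribution on $\mathcal S(\delta)$ under which, for each $i$, the learner makes more than $n/24$ queries during $I_i$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
In both cases $\varepsilon^{1/p}<\sigma/8$, so $\gamma<2\sigma\le1/3$.

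\emph{Construction.} Let $q=24T^2$ and $D=\lceil24(2q+T)/\sigma^2\rceil$. Reserve one coordinate vector $\mathbf e$ and $2m$ further disjoint blocks of $D$ coordinates. This uses $O(T^4)$ dimensions. Draw $\bu_1,\bv_1,\dots,\bu_m,\bv_m$ independently, each a uniformly random coordinate vector of its own block. Independently draw distinct indices $k_1,\dots,k_m$ uniformly from $\{1,\dots,n\}$.

Let $z(\w)=\ip{\mathbf e}{\w}/2$ if $L>1$, and $z\equiv0$ if $L=1$. Give window $i$ the height $\alpha_i=\gamma\lfloor(i-1)/J\rfloor$. The losses are $\Phi=r^p$, where $r$ is as follows:
\begin{align*}
\text{task $k_i$ (hidden):}\quad& z(\w)_++\tfrac12\big(\ip{\bu_i-\bv_i}{\w}-2\sigma\big)_+,\\
\text{each task $t\in I_i$:}\quad& \max\Big\{0,\ \alpha_i+\gamma\Big(1-\frac{\ip{\bu_i}{\w}}{4\sigma}\Big),\ 2\alpha_i-z(\w)\Big\},\\
\text{every other task (decoy):}\quad& z(\w)_+ .
\end{align*}
These functions are nonnegative, convex, $1$-Lipschitz and at most $1$ at the origin. So Assumption~\ref{as:main} holds.

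\emph{Feasibility.} Consider the point
\[
2\alpha_i\mathbf e+\sum_{j:\,\alpha_j=\alpha_i}(4\sigma\bu_j+2\sigma\bv_j).
\]
Its squared norm is at most $1/4+20/36<1$, and $z=\alpha_i$ there. At this point all decoys, all hidden tasks and all window tasks of height $\alpha_i$ have $r=\alpha_i$. Window tasks of lower height $\alpha_j$ have $r\le\alpha_i$, since $\alpha_j+\gamma\le\alpha_i$. Thus $\rho_t\le\alpha_i$ for $t\in I_i$. Taking $i=m$ shows that $\delta_T\le\delta$.

\emph{Learning the new tasks harms the hidden one.} Let $\mathcal G$ be the event that the learner meets its guarantee, so $\mathbb P(\mathcal G)\ge2/3$. On $\mathcal G$ we have $f_t(t)\le\varepsilon$, hence $r_t(\w_t)\le\alpha_i+\gamma/16$ for all $t\in I_i$. This forces
\[
\ip{\bu_i}{\w_t}\ge15\sigma/4,\qquad z(\w_t)\ge\alpha_i-\sigma/8 .
\]
If also $\ip{\bv_i}{\w_t}<\sigma$, then $r_{k_i}(\w_t)\ge\alpha_i-\sigma/8+3\sigma/8$, and so $f_{k_i}(t)\ge(\sigma/8)^p$. If this held throughout $I_i$, it would contradict $\mathcal G$: in case (i) through $F_{k_i}(T)>\varepsilon$, and in case (ii) directly. Therefore
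\begin{equation}\label{eq:must}
\text{on $\mathcal G$, some $t\in I_i$ has }\ip{\bv_i}{\w_t}\ge\sigma .
\end{equation}

\emph{The hidden task is hard to find.} Fix $i$. The \emph{shadow run} uses the same random seed on the stream in which task $k_i$ is replaced by a decoy. That stream also lies in $\mathcal S(\delta)$. It does not involve $k_i$ or $\bv_i$, and before $I_i$ it does not involve $\bu_i$. Consider three events for the shadow run:
\begin{itemize}
\item[$E_1$:] one of its first $q$ queries is made before $I_i$, at a point $\w$ with $|\ip{\bu_i}{\w}|\ge\sigma$ or $|\ip{\bv_i}{\w}|\ge\sigma$;
\item[$E_2$:] one of its deployed models has $\ip{\bv_i}{\w_t}\ge\sigma$;
\item[$E_3$:] one of its first $\lfloor n/24\rfloor$ queries during $I_i$ is to task $k_i$.
\end{itemize}
A point of $\W$ has at most $\sigma^{-2}$ coordinates of magnitude at least $\sigma$. Hence $\mathbb P(E_1\cup E_2)\le(2q+T)/(\sigma^2D)\le1/24$. Given all other randomness, $k_i$ is uniform on at least $n/2$ indices, so $\mathbb P(E_3)\le1/12$. In the true run, $\mathbb P(N_T>q)\le1/24$ by Markov's inequality. So with probability at least $2/3-1/6=1/2$, the event $\mathcal G$ holds, $N_T\le q$, and none of $E_1,E_2,E_3$ occurs.

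Suppose that, on this event, the true run makes at most $n/24$ queries during $I_i$. We claim that the two runs agree through the end of $I_i$. A first disagreement would be the answer to a query to task $k_i$ made in both runs. During $I_i$, such a query would imply $E_3$. Before $I_i$, the failure of $E_1$ means that the hidden task equals the decoy in a neighborhood of the query point, so the answers agree. This proves the claim. Since $E_2$ fails, the claim contradicts \eqref{eq:must}.
\end{proof}

We now prove the theorem. We may assume that the cost is at most $T^2$, since otherwise the bound holds. Choose
\begin{equation}\label{eq:L}
L=1+\big\lfloor2^{-15}(\delta/\varepsilon)^{1/p}\big\rfloor,\qquad
J=\big\lfloor(2^{14}L\varepsilon)^{-2/(p+2)}\big\rfloor .
\end{equation}
Then $L\varepsilon\le2^{-14}$, so $J\ge1$, and
\[
m=\Theta\big((L^p/\varepsilon^2)^{1/(p+2)}\big)=\Theta\big(\kappa^{1/(p+2)}\big).
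\]
Condition \eqref{eq:cond} holds because $T\ge C\kappa^{1/(p+2)}$ and $(L-1)\gamma\le2^{-11}\delta^{1/p}$. Take windows of length $\lfloor n/m\rfloor\ge T/(6m)$. Since $(\sigma/8)^p\ge J^{-p/2}/2304$,
\[
|I_i|(\sigma/8)^p\ge\frac{T}{13824\,LJ^{(p+2)/2}}\ge\frac{2^{14}}{13824}\,\varepsilon T>\varepsilon T .
\]
Lemma~\ref{lem:hide}(i) gives $\E N_T\ge mn/48$ under the distribution, and hence on some stream.

If $p=2$ and $\delta=0$, then $L=1$. Every loss used, including those of the shadow runs, is then the squared positive part of an affine function with slope at most $1$. Such a loss is $2$-smooth. \qed

\section{Proof of Theorem~\ref{th:sep}}

\emph{Upper bounds in (a) and (b).} In round $t$, call \textsc{Replay} on any task $k\le t$ that has not been queried since the last repair, until no such task remains. Then deploy $\x$. At that point $r_k(\x)\le b+\beta\le\rho_t+2\beta$ for all $k\le t$, so $f_k(t)\le4\theta\le\varepsilon$. Each task is queried at most once between consecutive repairs. This deterministic learner has $N_T\le T(M(\delta)+1)\le CT\kappa^{1/p}$.

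In the lower bounds we may again assume that the cost is at most $T^2$.

\medskip
\emph{Lower bound in (a).} Take $L$ from \eqref{eq:L}, $J=\lfloor\varepsilon^{-2/p}/2500\rfloor\ge13$, and windows of one round. Then $m=\Theta(\kappa^{1/p})$, condition \eqref{eq:cond} holds, and $\sigma/8\ge\frac{50}{48}\varepsilon^{1/p}$. Lemma~\ref{lem:hide}(ii) gives cost at least $mn/48$.

\medskip
\emph{Part (c).} Take $L=J=1$, and let $I_1$ be any interval of $\lfloor2304\varepsilon T\rfloor+1\le2305\varepsilon T$ rounds after round $n$. Lemma~\ref{lem:hide}(i) gives $\sum_{t\in I_1}B_t>n/24$. There are at least $\lfloor1/(6915\varepsilon)\rfloor\ge c/\varepsilon$ disjoint such intervals. Summing over them proves the claim.

\medskip
\emph{Lower bound in (b).} Let $J=\lfloor\varepsilon^{-2/p}/2500\rfloor\ge13$, and now put $\sigma=J^{-1/2}\ge50\varepsilon^{1/p}$. Suppose a deterministic $\varepsilon$-retentive learner makes at most $nJ/4$ queries on every stream in $\mathcal S(0)$.

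We build a stream while running the learner. The first $n$ losses are zero. They are followed by $J$ windows of $\lfloor n/J\rfloor$ rounds each, and then by zero losses. At the start of window $j$, choose a unit vector $\bu_j$ orthogonal to $\bu_1,\dots,\bu_{j-1}$ and to all points queried or deployed so far. Let $P_j$ be the orthogonal projection onto $\operatorname{span}(\bu_1,\dots,\bu_j)$, and let $\y_j=\sigma\sum_{i\le j}\bu_i$. Every task of window $j$ has
\[
r(\w)=\|P_j\w-\y_j\| .
\]
The point $\y_j\in\W$ is a zero of all losses through window $j$. So every prefix extends to a stream in $\mathcal S(0)$, the query bound applies throughout, and the dimension suffices.

Some task $k\le n$ is queried at most $J/4$ times. Let $A$ be the linear span of its query points and $\y_J$, so that $\dim A\le J/4+1\le J/2$. Replace this task's loss by $\dist(\cdot,A)^p$. The value and the least-norm subgradient are zero on $A$, so the run is unchanged. The new stream still lies in $\mathcal S(0)$.

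Put $A'=P_JA$ and $d_j=\dist(\y_j,A')$, with $d_0=0$. Since $\sigma\bu_j=\y_j-\y_{j-1}$, we have $\sigma\dist(\bu_j,A')\le d_j+d_{j-1}$. Moreover,
\[
\sum_{j\le J}\dist(\bu_j,A')\ge\sum_{j\le J}\dist(\bu_j,A')^2=J-\dim A'\ge J/2 .
\]
Hence $\frac1J\sum_jd_j\ge\sigma/4$.

For $t$ in window $j$, orthogonality gives $P_J\w_t=P_j\w_t$, and $f_t(t)\le\varepsilon$ gives $\|P_j\w_t-\y_j\|\le\varepsilon^{1/p}$. Therefore
\[
\dist(\w_t,A)\ge\dist(P_J\w_t,A')\ge d_j-\sigma/8 .
\]
The windows contain at least $T/6$ rounds, over which this distance averages at least $\sigma/8$. By Jensen's inequality, $F_k(T)\ge\frac16(\sigma/8)^p>\varepsilon$, a contradiction. The cost therefore exceeds $nJ/4\ge cT\varepsilon^{-2/p}$. \qed

\end{document}
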